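# HOW MUCH CAN r CANDECOMP/PARAFAC COMPONENTS FIT? THE EXACT BOUND FOR ARRAYS WITH MANY MODES

Claude

*Autonomous unpublished manuscript*

For the 2 × 2 × 2 array of Kruskal, Harshman and Lundy, the sum of squares fitted by two components can approach three times that fitted by one. It is shown that, for each $r\ge2$ and all $d$ large enough in terms of $r$, the largest such ratio for $r$ components, over real $d$-way arrays of all sizes, is exactly $\sum_{k<r}\binom{d-1}{k}$. For these $d$ the extremal arrays are characterized, and none of them has a best $r$-component solution. The same value is correct for every $d$ if $r=2$ or if all modes have size two. For $r=3$ it is exceeded when $3\le d\le7$.

Key words: degenerate Parafac solutions, $d$-way arrays, tensor rank, nuclear norm.

In the Candecomp/Parafac method of Carroll and Chang (1970) and Harshman (1970), a real $d$-way array $Z$ is approximated by minimizing

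$$f(Z,T)=\|Z-T\|^2,\qquad T=\sum_{j=1}^r\lambda_j\,x_{j1}\otimes\cdots\otimes x_{jd},\tag{1}$$

over real weights $\lambda_j$ and real vectors $x_{jl}$. We take $d\ge 2$ and let every mode have size at least two. The fitted sum of squares is

$$g(Z,T)\equiv\|Z\|^2-f(Z,T)=2\langle Z,T\rangle-\|T\|^2,\tag{2}$$

and $g_r(Z)$ denotes its supremum over all $T$ of rank at most $r$. In particular, $g_1(Z)$ is the maximum of $\langle Z,u\rangle^2$ over rank one arrays $u$ of unit norm.

Ten Berge, Kiers and de Leeuw (1988) studied the "KHL data" of Kruskal, Harshman and Lundy (1983), which have slabs

$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{3}$$

They proved that $g_1=1$ and $g_2=3$, the latter value not being attained. The lack of attainment has received much attention (e.g., de Silva & Lim, 2008). The value 3 is remarkable too, because a matrix always has $g_r\le rg_1$. This raises the question how large $g_r/g_1$ can be.

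The question can also be put in terms of the nuclear norm, $\|T\|_*=\max\{\langle Z,T\rangle:g_1(Z)\le1\}$. The best multiple of $T$ has fit $\langle Z,T\rangle^2/\|T\|^2$. Hence the supremum of $g_r/g_1$ equals that of $\|T\|_*^2/\|T\|^2$ over arrays of rank at most $r$. Such arrays can be compressed to size $r\times\cdots\times r$, which gives the bound $r^{d-1}$ (Hu, 2015). Li, Nakatsukasa, Soma and Uschmajew (2018) determined when that bound is reached in the absence of a rank constraint, and Friedland and Lim (2018) computed the nuclear norms of the relevant 2 × 2 × 2 arrays. The closest result under a rank constraint is due to Eisenmann and Uschmajew (2023), who solved the companion problem of minimizing $g_1(T)/\|T\|^2$ for real arrays of rank two.

The main purpose of this paper is to show that, for $d\ge d_0(r)$, the answer for arrays of all sizes is exactly

$$B(d,r)\equiv\sum_{k=0}^{r-1}\binom{d-1}{k},\tag{4}$$

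and that a $d$-way version of the KHL data is responsible for every case of equality. A short argument handles $2\times\cdots\times2$ arrays. Most of the work lies in showing that larger modes do not help, although $r$ components could occupy $r$ dimensions in each mode. The last section shows that larger modes can help when $d$ is small.

## Removing One Component at a Time

A component vanishes from a slice that is taken orthogonally to one of its vectors. This is the idea of the substitution method of algebraic complexity (see Bürgisser, Clausen, & Shokrollahi, 1997). We apply it with orthonormal bases, as in the triangular forms used by Stegeman and Friedland (2017), so that the fit (2) is the sum of the fits of the slices. Note that slicing along a unit vector, or orthogonally projecting a mode, increases neither rank, nor norm, nor $g_1$.

*Lemma 1.* Every $d$-way array satisfies $g_r\le\binom{d+r-2}{r-1}g_1$. Consequently, if $g_1(Z)\le1$ and $S$ has rank at most $s$, then

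$$|\langle Z,S\rangle|\le d^{(s-1)/2}\|S\|.\tag{5}$$

*Proof.* We use induction on $d$, starting from vectors, for which $g_r=g_1$. In the first mode, take an orthonormal basis such that $x_{j1}$ is spanned by the first $j$ basis vectors. The $k$-th slice of $T$ then has rank at most $r-k+1$, and it is zero for $k>r$. Therefore

$$g(Z,T)\le g_1(Z)\sum_{s=1}^r\binom{d+s-3}{s-1}=\binom{d+r-2}{r-1}g_1(Z).$$

This coefficient counts multisets of $r-1$ modes, so it is at most $d^{r-1}$. Applying the bound to the best multiple of $S$ gives (5).

## An Identity for 2 × ⋯ × 2 Arrays

Let all modes have size two, let $g_1(Z)\le1$, and let $T=\sum_j\lambda_jp_{j1}\otimes\cdots\otimes p_{jd}$ with unit vectors $p_{jl}$. Write $p^\perp$ for $p$ rotated through a right angle.

Fix an order of the modes and an order of the components. We build a *tree* by passing through all modes except the last. At mode $l$, let $j$ be the first component not yet removed on the current branch, and split into the slices along $p_{jl}$ and $p_{jl}^\perp$. In the second slice component $j$ vanishes, and we call it removed. A branch on which all $r$ components have been removed contributes nothing to the fit and is discarded.

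Each remaining branch ends in a *leaf* $q$, the outer product of the $d-1$ vectors chosen along it. The leaves are orthonormal. A leaf is specified by the set of at most $r-1$ modes where removals occur, so there are $B(d,r)$ leaves. Write $Z(q)$ for the vector in the last mode obtained by contracting $Z$ with $q$. Then

$$T=\sum_q q\otimes T(q).\tag{6}$$

This expansion remains valid if the last mode has any size. From (2) and (6), the *deficit* of $T$ is

$$\Delta\equiv B(d,r)-g(Z,T)=\sum_q\left(1-2Z(q)'T(q)+\|T(q)\|^2\right).\tag{7}$$

Because $\|Z(q)\|\le1$, the term for $q$ is at least $(1-\|T(q)\|)^2$. Thus $\Delta\ge0$, and for any set of $n$ leaves of one tree the triangle inequality gives

$$\sqrt n-\sqrt\Delta\le\Big(\sum\|T(q)\|^2\Big)^{1/2}\le\sqrt n+\sqrt\Delta.\tag{8}$$

For later use we average (7) over trees. A *word* gives each mode $l$ a label $j$ or $j^\perp$, and stands for the outer product of the corresponding vectors $p_{jl}$ or $p_{jl}^\perp$. Its *type* is the list of frequencies of the labels. A word is *complete, with survivor $s$*, if each $j^\perp$ with $j\ne s$ occurs exactly once, $s^\perp$ does not occur, and $s$ occurs at least once. For a complete word $u$, define

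$$D(u)\equiv1-2\langle Z,u\rangle\langle T,u\rangle+\langle T,u\rangle^2\ \ge\ \max\left\{1-\langle Z,u\rangle^2,\ (1-|\langle T,u\rangle|)^2\right\}.\tag{9}$$

Consider a tree whose last component is $s$, and call a leaf with $r-1$ removals a *top leaf*. Appending the label $s$ in the last mode turns a top leaf $q$ into a complete word $u$. Only component $s$ contributes to $T(q)$, so the term for $q$ in (7) equals $D(u)$. Every complete word arises from some tree, and hence $D(u)\le\Delta$.

The top leaves of our tree give exactly one word of each complete type with survivor $s$. Let $\bar D(\tau)$ be the mean of $D$ over all words of type $\tau$. Averaging (7) over the orders of the modes, and summing over $s$, we find

$$\sum_{\tau\ \text{complete}}\bar D(\tau)\le r\Delta.\tag{10}$$

## Solutions for the d-Way KHL Data

Let $v(\theta)=(\cos\theta,\sin\theta)'$, and define the $2\times\cdots\times2$ array $K$ by

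$$\langle K,v(\theta_1)\otimes\cdots\otimes v(\theta_d)\rangle=\cos(\theta_1+\cdots+\theta_d).\tag{11}$$

For $d=3$ this is (3), up to the sign of the second slab. We have $g_1(K)=1$ and $\|K\|^2=2^{d-1}$. The array is known as the extremal one for rank one approximation in this format (Li et al., 2018; Agrachev, Kozhasov, & Uschmajew, 2020).

*Theorem 1.* For all $d$ and $r$, every $2\times\cdots\times2$ array satisfies $g_r\le B(d,r)g_1$, and $K$ gives equality. Thus, with $r$ components, $\inf f(K,T)=\sum_{k\ge r}\binom{d-1}{k}$. For $r=2$ the bound holds for arrays of all sizes.

*Proof.* The bound is the inequality $\Delta\ge0$. For $r=2$ and larger arrays, project each mode of $Z$ on a plane containing $x_{1l}$ and $x_{2l}$, which leaves the fit unchanged.

To prove equality, rotate all modes through the same angle so that $(r-1)\pi/2$ is subtracted inside the cosine in (11). An element of $K$ having $k$ indices equal to 2 then becomes $\cos((k-r+1)\pi/2)$. Let $E_k$ have ones at these elements and zeros elsewhere, so that $E_k$ is the coefficient of $t^k$ in $((1,t)')^{\otimes d}$. Taking divided differences at $t=0,h,\ldots,(r-1)h$ and letting $h\to0$ shows that every linear combination of $E_0,\ldots,E_{r-1}$ is a limit of arrays of rank at most $r$. One such combination reproduces all elements of $K$ with $k<r$. Its fit is $\binom d{r-1}+\binom d{r-3}+\cdots$, which equals $B(d,r)$ by Pascal's rule.

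The solutions in this proof are symmetric in all modes. The observation of ten Berge et al. (1988) that symmetry costs nothing for the KHL data therefore holds for all $d$ and $r$.

## Nearly Optimal Solutions for Arrays of Any Size

In this section and the next, $r\ge2$ is fixed and $d$ is large enough in terms of $r$. The letters $c$ and $C$ denote positive constants that depend on $r$ only and may change from line to line. Let $Z$ have any size, let $T$ be as in (1), and suppose that

$$g_1(Z)=1,\qquad g(Z,T)\ge B(d,r)-1.\tag{12}$$

In each mode choose a plane containing $x_{1l}$ and $x_{2l}$. Let $P_l$ be the orthogonal projector on it, acting on mode $l$, and let $Q_l=I-P_l$. Note that $Q_l$ annihilates components 1 and 2. Put

$$Z_0=P_1\cdots P_dZ,\qquad T_0=P_1\cdots P_dT,\qquad\mu=\|T-T_0\|^2.$$

From now on trees, words, $D$ and $\Delta$ refer to the $2\times\cdots\times2$ arrays $Z_0$ and $T_0$. We have

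$$g(Z,T)=B(d,r)-\Delta-\mu+2\langle Z,T-T_0\rangle.\tag{13}$$

Our aim is to show that the last term is small compared with $\Delta+\mu$, however small these two may be.

A rough estimate comes first. The array $T-T_0$ is the sum of the $d$ mutually orthogonal arrays $P_1\cdots P_{l-1}Q_lT$, each of rank at most $r-2$. By (5), $2\langle Z,T-T_0\rangle\le2d^{(r-2)/2}\sqrt\mu\le2d^{r-2}+\mu/2$. With (12) and (13) this yields

$$\Delta+\mu/2\le3d^{r-2},\qquad\text{and hence}\qquad\delta\equiv\Delta/d^{r-1}\le3/d.\tag{14}$$

If $T_0$ had rank less than $r$, Theorem 1 would give $\Delta\ge\binom{d-1}{r-1}$, contrary to (14). So $T_0$ has rank $r$. We may therefore rescale the $x_{jl}$ so that each $p_{jl}\equiv P_lx_{jl}$ is a unit vector with $p_{jl}'p_{1l}\ge0$. Define $\alpha_l=\max_{i,j}\|p_{il}-p_{jl}\|$.

Several random words will be constructed below. Each construction treats all modes alike, so that the resulting word, given its type, is uniformly distributed.

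*Lemma 2.* We have $\sum_l\alpha_l^2\le C\sqrt\delta$. In particular, every $\alpha_l\le1/2$.

*Proof.* Fix $j\ne1$ and let $h=\lfloor d/(2r)\rfloor$. Draw the frequencies of the labels $2,\ldots,r$ independently and uniformly from $\{0,\ldots,h-1\}$. Let $u$ be a random complete word with survivor 1 and these frequencies. Label 1 occurs in it more than $h$ times. Choose a random set $H$ of $h$ modes with label 1, and relabel them $j$ to obtain a complete word $\tilde u$. Only component 1 contributes at these two words, so

$$\langle T_0,\tilde u\rangle=\langle T_0,u\rangle\prod_{l\in H}p_{jl}'p_{1l}.$$

By (10), both $D(u)$ and $D(\tilde u)$ have expectation at most $r\Delta/h^{r-1}\le C\delta$. By Markov's inequality, with a larger $C$, both are at most $C\delta$ with probability at least $1-1/(8r)$. In that event (9) shows that the product over $H$ is at least $1-C\sqrt\delta$. Since $1-t\le-\log t$, we obtain

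$$\sum_{l\in H}\|p_{jl}-p_{1l}\|^2\le-2\log\prod_{l\in H}p_{jl}'p_{1l}\le C\sqrt\delta.\tag{15}$$

The set $H$ is uniform among the sets of $h$ modes. Cover the modes by $4r$ sets of size $h$ and apply a random permutation. With probability at least $1/2$, all $4r$ sets satisfy (15). Summing over such a cover and over $j$, and using the triangle inequality, completes the proof.

The next lemma shows that a few fibers of nearly maximal length force all fibers to have nearly maximal length. It is essential that the error stays linear in $\varepsilon$.

*Lemma 3.* Let $Y$ be an $(n+1)$-way $2\times\cdots\times2$ array with $n\ge2$ and $g_1(Y)\le1$, and define

$$e(y_1,\ldots,y_n)=\prod_i\|y_i\|^2-\|Y(y_1\otimes\cdots\otimes y_n)\|^2.$$

Let $y_i$ and $z_i$ be unit vectors with $|y_i'z_i|\le1/2$. Suppose that $e\le\varepsilon$ at $(y_1,\ldots,y_n)$ and at the $n$ tuples obtained by replacing one $y_i$ by $z_i$. Then $e\le C_n\varepsilon$ at every tuple of unit vectors, where $C_n$ depends on $n$ only.

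*Proof.* In each argument $e$ is a positive semidefinite quadratic form, so $\sqrt e$ is a seminorm. Any unit vector is a combination of $y_i$ and $z_i$ with coefficients of absolute value less than 2. Hence a bound at $y_i$ and $z_i$ extends, up to a constant factor, to all unit vectors in that argument.

First let $n=2$. We may assume that $\varepsilon$ is small, because $e\le1$ at unit vectors. Let $a_{00},a_{01},a_{10},a_{11}$ be the contractions of $Y$ with $y_1\otimes y_2$, $y_1\otimes y_2^\perp$, $y_1^\perp\otimes y_2$ and $y_1^\perp\otimes y_2^\perp$. The first three have length $1-O(\varepsilon)$. The Cauchy-Schwarz inequality for $e(y_1,\cdot)$ and $e(\cdot,y_2)$ shows that $a_{00}'a_{01}$ and $a_{00}'a_{10}$ are $O(\varepsilon)$. These vectors lie in a plane. Therefore, after reflecting $y_2^\perp$ if necessary, $\|a_{01}+a_{10}\|^2\ge4-O(\varepsilon)$.

Averaging the inequality $e(y_1+ty_1^\perp,\,y_2+ty_2^\perp)\ge0$ over $t=\pm1/\sqrt2$ gives

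$$\|a_{00}+\tfrac12a_{11}\|^2+\tfrac12\|a_{01}+a_{10}\|^2\le\tfrac94.$$

Thus $\|a_{00}+\frac12a_{11}\|\le\frac12+O(\varepsilon)$, which implies $\|a_{11}\|\ge1-O(\varepsilon)$. So $e=O(\varepsilon)$ at all four pairs of basis vectors, and hence at all pairs of unit vectors.

For general $n$, let $e_S$ be the value of $e$ when $y_i$ is replaced by $z_i$ for $i\in S$. For distinct $i,j\notin S$, the case $n=2$ bounds $e_{S\cup\{i,j\}}$ by a constant times the largest of $e_S$, $e_{S\cup\{i\}}$ and $e_{S\cup\{j\}}$. Induction on the size of $S$ bounds every $e_S$, and the seminorm property finishes the proof.

## The Fit Outside the Planes

Expand $T=\prod_l(P_l+Q_l)T$ as $T_0+T_1+T_2$, where $T_1$ collects the terms with exactly one $Q_l$ and $T_2$ those with at least two. For $r=2$ both $T_1$ and $T_2$ vanish, so we take $r\ge3$ in the proofs of the next two lemmas.

*Lemma 4.* We have $|\langle Z,T_1\rangle|\le Cd^{-1/10}\sqrt{\Delta\mu}$.

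*Proof.* Write $T_1=\sum_lT^{(l)}$, where $T^{(l)}$ is the term containing $Q_l$. It involves components $3,\ldots,r$ only. Expand it as in (6), using a tree for these components, in this order, with mode $l$ last.

Regard a leaf $q$ of such a tree as a word with a blank in mode $l$. For some $s$ with $3\le s\le r$, it contains each $j^\perp$ with $3\le j<s$ once, and its other labels belong to $\{3,\ldots,s\}$. Call these types *short*. There are $B(d,r-2)\le Cd^{r-3}$ short types, and the tree has one leaf of each.

For any word $q$ with a blank in mode $l$, put $\psi(q)=Q_lZ(q)$ and $e(q)=1-\|Z_0(q)\|^2$. Since $\|Z(q)\|\le1$ and $Z_0(q)=P_lZ(q)$, we have

$$\|\psi(q)\|^2\le e(q).\tag{16}$$

By (6), $\langle Z,T^{(l)}\rangle^2\le\|T^{(l)}\|^2\sum_q\|\psi(q)\|^2$. Average this over the orders of the other modes, and apply the Cauchy-Schwarz inequality to the sum over $l$. As $\sum_l\|T^{(l)}\|^2\le\mu$, this gives

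$$\langle Z,T_1\rangle^2\le\mu\,d\sum_{\tau\ \text{short}}\mathrm E_\tau\|\psi\|^2,\tag{17}$$

where $\mathrm E_\tau$ is the mean over all words of type $\tau$, the position of the blank being random as well. We shall first bound $e$ at words close to short words, and then extrapolate $\psi$ to the short words themselves.

Let $w=\lceil d^{3/5}\rceil$. For each short type $\tau$, fix a most frequent label $i\in\{3,\ldots,s\}$. It occurs at least $(d-r)/r>4w+r$ times. For integers $0\le a_1,a_2<2w$, let $\tau_a$ be the type obtained by changing $a_1$ of the labels $i$ into 1, and $a_2$ of them into 2. We claim that

$$\sum_{\tau\ \text{short}}\ \sum_a\mathrm E_{\tau_a}e\le C\Delta.\tag{18}$$

To see this, let $q$ be a random word of type $\tau_a$, with its blank in mode $l$. Let $J=\{1,2\}\cup\{s+1,\ldots,r\}$. Choose at random distinct modes $m_j$, $j\in J$, among those labeled $i$. Form $u$ from $q$ by putting $j^\perp$ in mode $m_j$ for each $j\in J$, and $s$ in the blank. Form $u_j$ from $u$ by interchanging the labels of modes $l$ and $m_j$. The words $u$ and $u_j$ are complete with survivor $s$, and each is uniformly distributed over one and the same type $\tau^*$.

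Contract $Z_0$ with the vectors of $q$ in all modes other than $l$ and the $m_j$. Apply Lemma 3 to the result, with $y_j=p_{jm_j}^\perp$ and $z_j=p_{sm_j}$. Lemma 2 ensures that $|y_j'z_j|\le1/2$. By (9), the values of $e$ required in Lemma 3 are at most $D(u)$ and the $D(u_j)$, respectively. Hence

$$e(q)\le C\Big(D(u)+\sum_{j\in J}D(u_j)\Big),$$

and $\mathrm E_{\tau_a}e\le C\bar D(\tau^*)$. The pair $(\tau,a)$ can be recovered from $\tau^*$ and $i$, so each $\tau^*$ arises at most $r$ times. Thus (18) follows from (10).

Now let $q$ be a random word of type $\tau$, and let $0\le a_1,a_2<w$. Among the modes labeled $i$, choose at random two disjoint sets $G$ and $H$, each of size $a_1+a_2$. In each set, mark $a_1$ random modes for label 1 and the others for label 2. Let $q_G$, $q_H$ and $q_{GH}$ be the words obtained by relabeling $G$, $H$, or both. Their types are $\tau_a$, $\tau_a$ and $\tau_{2a}$. Changing one vector at a time in each set, and using $g_1(Z)=1$, we get

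$$\|\psi(q)-\psi(q_G)-\psi(q_H)+\psi(q_{GH})\|\le\Big(\sum_{m\in G}\alpha_m\Big)\Big(\sum_{m\in H}\alpha_m\Big).\tag{19}$$

The square of the right side is at most $4w^2(\sum_G\alpha_m^2)(\sum_H\alpha_m^2)$. By Lemma 2 the sum over $H$ is at most $C\sqrt\delta$. The sum over $G$ has expectation at most $C(w/d)\sqrt\delta$, because each mode belongs to $G$ with probability at most $2w/d$. So (16) and (19) give

$$\mathrm E_\tau\|\psi\|^2\le C\left(\mathrm E_{\tau_a}e+\mathrm E_{\tau_{2a}}e+w^3\delta/d\right).$$

Average this over the $w^2$ choices of $a$, sum over $\tau$, and use (18). The result is

$$d\sum_{\tau\ \text{short}}\mathrm E_\tau\|\psi\|^2\le C\Delta\left(\frac d{w^2}+\frac{w^3}{d^2}\right)\le Cd^{-1/5}\Delta.$$

Substitution in (17) proves the lemma.

*Lemma 5.* We have $|\langle Z,T_2\rangle|\le Cd^{-1/2}\mu$.

*Proof.* Put $t_l=\|Q_lT\|$. We first show that, for $l\ne m$,

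$$\|Q_lQ_mT\|\le Cd^{-(r-1)/2}\,t_lt_m.\tag{20}$$

Divide the modes into sets $L$ and $R$, containing $l$ and $m$ respectively, whose sizes differ by at most one. Unfold the arrays into matrices with rows indexed by $L$ and columns by $R$. Then $T_0=X\Lambda Y'$, where $\Lambda$ is the diagonal matrix of the $\lambda_j$, and the $j$-th columns of $X$ and $Y$ are the outer products of the $p_{jk}$ over $k\in L$ and $k\in R$. Let $\xi_j$ be the residual of column $j$ of $X$ after regression on the earlier columns. Let $\eta_j$ be the residual of column $j$ of $Y$ after regression on the later columns. The product of the $r$ largest singular values of $T_0$ is $\prod_j\|\lambda_j\xi_j\otimes\eta_j\|$.

Take the tree in which $L$ precedes $R$ and the components have the order $1,\ldots,j-1,j+1,\ldots,r,j$. It has $\binom{|L|}{j-1}\binom{|R|-1}{r-j}\ge cd^{r-1}$ top leaves that remove the components below $j$ in $L$ and those above $j$ in $R$. The corresponding complete words $u$ are orthonormal and satisfy $\langle T_0,u\rangle=\langle\lambda_j\xi_j\otimes\eta_j,u\rangle$. By Bessel's inequality, (8) and (14), it follows that $\|\lambda_j\xi_j\otimes\eta_j\|\ge cd^{(r-1)/2}$.

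On the other hand, (8) gives $\|T_0\|\le Cd^{(r-1)/2}$. Hence the $r$-th singular value of $T_0$ is at least $cd^{(r-1)/2}$. The same then holds for $T$, from which $T_0$ is obtained by projecting rows and columns. The matrix $T$ has rank $r$, so its Moore-Penrose inverse $T^+$ has largest singular value at most $Cd^{-(r-1)/2}$. The matrix identity $Q_lTQ_m=(Q_lT)T^+(TQ_m)$ now yields (20).

Next, we show that

$$N\equiv\sum_lt_l^2\le2\mu.\tag{21}$$

Let $\mu_k$ be the sum of squares of the terms in the expansion of $T$ with exactly $k$ factors $Q_l$. Then $\mu=\sum_{k\ge1}\mu_k$ and $N=\sum k\mu_k$. Also, $\sum k(k-1)\mu_k=\sum_{l\ne m}\|Q_lQ_mT\|^2\le Cd^{1-r}N^2$ by (20). The Cauchy-Schwarz inequality and (14) give $N^2\le\mu\sum k^2\mu_k\le\mu N+CN^2/d$, which implies (21).

Third, we show that

$$\|Q_lx_{rl}\|\le Cd^{-r/2}\,t_l.\tag{22}$$

For $s=1$ and for $s=r$, take a tree with last mode $l$ and last component $s$. Define $V_s=\sum_q\langle T_0,q\otimes p_{sl}\rangle\,q$, summing over its top leaves. There are $\binom{d-1}{r-1}$ top leaves and at most $Cd^{r-2}$ other leaves, so (6), (8) and (14) give

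$$\|V_s\|^2\ge cd^{r-1},\qquad\|T_0-V_s\otimes p_{sl}\|\le Cd^{(r-2)/2}.$$

Comparing the two approximations of $T_0$, and contracting mode $l$ with $p_{rl}$, we see that $V\equiv V_r-(p_{rl}'p_{1l})V_1$ has norm at most $Cd^{(r-2)/2}$. Only component $s$ contributes at a top leaf, so contracting $T$ with $V_s$ gives $\|V_s\|^2x_{sl}$. Since $Q_lx_{1l}=0$, contracting $Q_lT$ with $V$ gives $\|V_r\|^2Q_lx_{rl}$. This vector has length at most $t_l\|V\|$, and (22) follows.

Finally, classify the terms of $T_2$ by their first two factors $Q$:

$$T_2=\sum_{l<m}\Big(\prod_{k<m,\ k\ne l}P_k\Big)Q_lQ_mT.\tag{23}$$

Let the matrix $M_l=(Q_lx_{rl})p_{rl}'$ act on mode $l$, and write

$$Q_lQ_mT=M_lQ_mT+(Q_l-M_l)Q_mT.$$

The first array on the right has rank at most $r-2$. By (22) its norm is at most $Cd^{-r/2}t_lt_m$. The second has rank at most $r-3$, because $Q_m$ annihilates components 1 and 2, and $Q_l-M_l$ annihilates component $r$. By (20) and (22) its norm is at most $Cd^{-(r-1)/2}t_lt_m$. The projectors in (23) increase neither ranks nor norms. By (5), therefore, the inner product of $Z$ with term $(l,m)$ of (23) is at most $Cd^{-3/2}t_lt_m$ in absolute value. By (21), $\sum_{l<m}t_lt_m\le dN/2\le d\mu$, and the lemma follows.

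A *section* of $Z$ is a $2\times\cdots\times2$ array obtained by choosing two orthonormal vectors in each mode and taking the inner products of $Z$ with their outer products. We can now state the main result.

*Theorem 2.* For each $r\ge2$ there is a number $d_0(r)$ such that the following holds for all $d\ge d_0(r)$ and every nonzero real $d$-way array $Z$, of any size.

(a) Every $T$ of rank at most $r$ satisfies $f(Z,T)>\|Z\|^2-B(d,r)\,g_1(Z)$.

(b) The infimum of $f(Z,T)$ over these $T$ equals $\|Z\|^2-B(d,r)\,g_1(Z)$ if and only if $\sqrt{g_1(Z)}\,K$ is a section of $Z$.

*Proof.* Scale $Z$ so that $g_1(Z)=1$. For (a) we may assume (12). Substituting Lemmas 4 and 5 in (13) gives, for large $d$,

$$g(Z,T)\le B(d,r)-\tfrac12(\Delta+\mu).\tag{24}$$

If $\Delta$ were zero, Lemma 2 would make every $\alpha_l$ zero, and $T_0$ would have rank at most one instead of $r$. Hence $\Delta>0$, which proves (a).

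If $K$ is a section of $Z$, then Theorem 1 gives $g_r(Z)\ge B(d,r)$, and equality follows from (a).

Conversely, take a sequence of solutions with $g(Z,T)\to B(d,r)$. By (24), $\Delta\to0$. Pass to a subsequence along which all the pairs $(p_{1l},p_{1l}^\perp)$ converge, and let $Y$ be the section defined by their limits. By Lemma 2, the pairs $(p_{jl},p_{jl}^\perp)$ have the same limits for all $j$. Every complete word satisfies $1-\langle Z,u\rangle^2\le D(u)\le\Delta$. Hence each element of $Y$ with exactly $r-1$ indices equal to 2 is $\pm1$.

Index the fibers of $Y$ in the last mode by the set $S$ of other modes whose index is 2. All fibers have length at most one, and we have just seen that those with $|S|=r-2$ or $|S|=r-1$ have length one. By Lemma 3 with $n=2$ and $\varepsilon=0$, whenever three of the fibers $S$, $S\cup\{i\}$, $S\cup\{j\}$, $S\cup\{i,j\}$ have length one, so does the fourth. Induction upwards and downwards on $|S|$ shows that all fibers have length one. By Lemma 3 again, so does $Y(v(\theta_1)\otimes\cdots\otimes v(\theta_{d-1}))$ for all angles.

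Regarded as a complex number, this vector is a Laurent polynomial in the $\exp(\mathrm i\theta_l)$, with all exponents $\pm1$. Its product with its conjugate is 1, and the only invertible Laurent polynomials are monomials. So it equals $\exp(\mathrm i(\gamma\pm\theta_1\pm\cdots\pm\theta_{d-1}))$ for some $\gamma$ and some choice of signs. After reflections and a rotation of the chosen bases, $Y$ satisfies (11). This proves (b).

It follows that, for $d\ge d_0(r)$, no array with the largest possible ratio $g_r/g_1$ has a best $r$-component solution. In terms of norms, Theorem 2 says that for these $d$ every nonzero real array of rank at most $r$ satisfies

$$\|T\|_*<\sqrt{B(d,r)}\ \|T\|,\tag{25}$$

and that the constant cannot be lowered.

## The Restriction on the Number of Modes

Theorem 1 might suggest that the condition $d\ge d_0(r)$ is an artifact of the proof. It is not. Let $Z$ be the symmetric $3\times\cdots\times3$ array defined by

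$$\langle Z,x^{\otimes d}\rangle=\mathrm{Re}\Big(x_1+\mathrm i\sqrt{x_2^2+x_3^2}\Big)^d,\tag{26}$$

a Chebyshev form in the sense of Agrachev et al. (2020). By a theorem of Banach (1938), a symmetric array has $g_1(Z)=\max_{\|x\|=1}\langle Z,x^{\otimes d}\rangle^2$. Hence $g_1(Z)=1$.

For small $\phi>0$, use in every mode the orthonormal basis $x=(\cos\phi,\sin\phi,0)'$, $y=(-\sin\phi,\cos\phi,0)'$, $z=(0,0,1)'$. The element of $Z$ with $x$ in all modes is $\cos d\phi$. Differentiating (26) shows that the $d$ elements with one $y$ and otherwise $x$ equal $-\sin d\phi$. Likewise, the $\binom d2$ elements with two $z$'s and otherwise $x$ equal $-\rho$, where $\rho=\sin((d-1)\phi)/((d-1)\sin\phi)$.

Retain these elements and set all others to zero. With $\kappa=(\sin d\phi)/\rho$, the resulting array is a combination of the coefficients of $t^0$ and $t^2$ in $(x+tz+\kappa t^2y)^{\otimes d}$. Using $t=0,\pm h$ with $h\to0$, it is a limit of arrays of rank at most three. Therefore

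$$g_3(Z)\ge\cos^2d\phi+d\sin^2d\phi+\binom d2\rho^2=B(d,3)+\frac{d^2(d-1)(8-d)}6\,\phi^2+O(\phi^4).\tag{27}$$

This exceeds $B(d,3)$ for small $\phi$ when $3\le d\le7$, so that $d_0(3)\ge8$.

The smallest admissible $d_0(r)$ has not been determined here, and the value implicit in the proof is large. For $r\ge3$ and smaller $d$, Theorem 1 and Lemma 1 place the largest ratio $g_r/g_1$ between $B(d,r)$ and $\binom{d+r-2}{r-1}$, but do not identify it.
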